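# The variance threshold for asymptotic normality of nearest neighbour statistics

Claude

*Autonomous unpublished manuscript*

Take $n$ independent points in $\mathbb R^d$ with continuous distributions, and let $S_n$ be the sum over the sample of a function of a point and its $k$ nearest neighbours, with $k$ and $d$ fixed. Evans (2008) remarked that, for a bounded function, a variance of order at least $n^{2/3+\epsilon}$ would imply a central limit theorem. We determine how far this condition can be weakened. For a bounded function it is enough that $\operatorname{var}(S_n)\to\infty$, and the Kolmogorov distance to the normal law is $O(\operatorname{var}(S_n)^{-1/2})$. If the summands have bounded $p$th moments, $p>2$, it is enough that $\operatorname{var}(S_n)/n^{2/p}\to\infty$. For $k\ge2$, examples on a Cantor set show that none of these statements can be improved. The proofs rest on a lower bound for the variance, which matches a weighted Efron–Stein bound up to a factor depending only on $k$ and $d$.

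**Keywords: nearest neighbours; geometric probability; Berry–Esseen bound; Efron–Stein inequality; stopping sets**

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent observations, where $X_i\in\mathbb R^d$ is a position and $Y_i$ is an optional mark in a standard Borel space. We assume throughout that $n>k$ and that each $X_i$ has a continuous distribution, meaning one without atoms. No density is required, and the distributions may differ. Fix a norm on $\mathbb R^d$, and let $\nu_i(\ell)$ be the index of the $\ell$th nearest neighbour of $X_i$, with ties going to the smaller index. For a measurable real function $h$, put

$$h_{i,n}=h(Z_i,Z_{\nu_i(1)},\dots,Z_{\nu_i(k)}),\qquad S_n=\sum_{i=1}^n h_{i,n},\qquad s_n^2=\operatorname{var}(S_n).\tag{1.1}$$

The $h_{i,n}$ are assumed to be square integrable. When they are identically distributed, $\sigma_n^2$ denotes their variance. For $s_n>0$, the distance of $S_n$ from normality is

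$$\rho_n=\sup_{t\in\mathbb R}\left|P\left(\frac{S_n-\mathbb E S_n}{s_n}\le t\right)-\Phi(t)\right|,\tag{1.2}$$

where $\Phi$ is the standard normal distribution function. We write $\gamma=5^d+1$ and $K=2\gamma k(k+1)$.

Evans (2008) proved a strong law for $S_n$ when the sample is identically distributed and the summands have bounded kurtosis. He also noted that the theorem of Baldi & Rinott (1989) would give asymptotic normality for bounded $h$ if $s_n^2\ge cn^{2/3+\epsilon}$, and did not pursue the matter. Our main result shows that no rate of growth is needed.

**Theorem 1.1.** *There is an absolute constant $C$ such that, if $h$ is bounded and $s_n>0$,*

$$\rho_n\le \frac{CK^3\|h\|_\infty}{s_n}.\tag{1.3}$$

*Moreover, the cumulants of order $m\ge3$ satisfy $|\operatorname{cum}_m(S_n)|\le m!\,(CK^3\|h\|_\infty)^{m-2}s_n^2$.*

For unbounded functions, the classical Lindeberg condition is sufficient, with no separate assumption on the size of $s_n$.

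**Theorem 1.2.** *Let $k$ and $d$ be fixed, allow $h$ and the distributions to vary with $n$, and suppose that $s_n>0$. Then $\rho_n\to0$ provided that, for every $\epsilon>0$,*

$$\frac1{s_n^2}\sum_{i=1}^n\mathbb E\big(h_{i,n}^2\,1\{|h_{i,n}|>\epsilon s_n\}\big)\to0.\tag{1.4}$$

*In particular, $\rho_n\to0$ if, for some $2<p<\infty$, the averages $n^{-1}\sum_i\mathbb E|h_{i,n}|^p$ are bounded and $s_n^2/n^{2/p}\to\infty$.*

These conditions are best possible, even for a fixed function and a fixed distribution, and even when the individual summands do not degenerate.

**Theorem 1.3.** *Let $k\ge2$ and $d\ge1$. There is a continuous singular distribution on $\mathbb R^d$ whose unmarked samples have the following properties as $n\to\infty$. In both cases $h$ does not depend on $n$, and $\sigma_n\asymp1$.*

*(i) For every $2<p\le\infty$ there is an $h$ such that $\|h_{1,n}\|_{L^p}$ is bounded, $s_n^2\asymp n^{2/p}$ and $\liminf\rho_n>0$.*

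*(ii) Let $v_m\ge2$ be a non-decreasing sequence of integers with $v_{m+1}\le2v_m$ and $\sum_m v_m2^{-m}<\infty$. There is a bounded $h$ such that $s_n^2\asymp v_{\lceil\log_2n\rceil}$ and $\rho_n\asymp1/s_n$.*

Thus the exponent $2/3$ can be lowered to $0$ for bounded functions. Under Evans's hypothesis of bounded kurtosis it can be lowered to $1/2$ and, for $k\ge2$, no further. Indeed, theorem 1.2 with $p=4$, applied to the standardized summands, gives normality when $s_n^2/(\sigma_n^2\sqrt n)\to\infty$. Theorem 1.3(i) shows that it is not enough for this ratio to be bounded below.

The difficulty is cancellation. In the examples, most of each summand is cancelled exactly by another summand, so moments of the $h_{i,n}$ say little about the size of $s_n$. We therefore first identify $s_n^2$, up to constants, with a weighted form of the Efron–Stein bound (theorem 3.1). We then show that the moment generating function of $S_n$ has no zeros in a disc whose radius does not depend on $n$, and that after centring its logarithm is controlled there by the same weighted quantity. Theorem 1.1 follows by Fourier inversion, and theorem 1.2 by truncation.

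Central limit theorems for nearest neighbour sums with variance of linear order go back to Bickel & Breiman (1983), Avram & Bertsimas (1993) and Penrose & Yukich (2001). The closest earlier result for general distributions is due to Chatterjee (2008, theorem 3.4). For bounded functions his Wasserstein bound is of order $n^{1/2}s_n^{-2}+ns_n^{-3}$, which again requires $s_n^2\gg n^{2/3}$. Under regularity conditions on the sampling measure, Lachièze-Rey *et al.* (2019) replace $n$ by the size of the region in which the summands are not negligible. They obtain the rate $1/s_n$ when the variance is comparable to that size.

The method of cumulants needs only $s_n^2\ge n^\epsilon$. See Janson (1988) for dependency graphs of bounded degree, and Błaszczyszyn *et al.* (2019) for point processes with rapidly decaying correlations. For a variable in $\{0,\dots,n\}$ whose generating function has no zeros near $1$, Michelen & Sahasrabudhe (2019) obtain the rate $(\log n)/s_n$, and show that the logarithm is needed in that generality. The result closest in form to theorem 1.2 is the Lindeberg theorem of Janson (2021) for $m$-dependent arrays. We know of no earlier theorem for general nearest neighbour statistics that requires only $s_n\to\infty$.

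Several of our tools are borrowed. The cones are those of Stone (1977), and the properties of stopping sets are versions of those in Zuyev (1999) and Last *et al.* (2021). Our lower bound is a weighted relative of the reverse Poincaré inequality of Schulte & Trapp (2022). Excluding zeros by an induction on ratios is a standard device in statistical mechanics (Dobrushin 1996; Barvinok 2016).

## 2. Applications

### (a) Counting statistics

Let $h$ be bounded and integer valued. By Chebyshev's inequality, $S_n$ lies with probability at least $3/4$ in a set of at most $4s_n+1$ integers. It therefore has an atom of mass at least $3/(16s_n+4)$, and so

$$\frac{3}{32s_n+8}\le\rho_n\le\frac{CK^3\|h\|_\infty}{s_n}.\tag{2.1}$$

Hence, for fixed $k$, $d$ and $\|h\|_\infty$, such a statistic is asymptotically normal if and only if its variance tends to infinity.

One example is the number of leave-one-out errors of the $k$-nearest neighbour classifier, with the class as the mark. When the classes are almost separated, the variance of this count can be far smaller than $n$. The bounds (2.1) need no assumption on the boundary between the classes.

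### (b) Noise estimation

For identically distributed observations with real marks, Evans (2008) estimates the $k$th residual moment by $\Gamma_n=S_n/n$, where

$$h_{i,n}=\prod_{\ell=1}^k(Y_i-Y_{\nu_i(\ell)}).\tag{2.2}$$

Suppose that $\mathbb E|Y_1|^{kp}<\infty$ for some $p>2$. Almost surely no point is a neighbour of more than $\gamma k$ others (see the proof of lemma 4.3), so $\sum_i\mathbb E|h_{i,n}|^p=O(n)$. By theorem 1.2, $\Gamma_n$ is asymptotically normal about its own mean whenever $\operatorname{var}(\Gamma_n)\,n^{2-2/p}\to\infty$. Neither a design density nor a smooth regression function is required.

## 3. A two-sided Efron–Stein inequality

We attach its index to each observation, so that $(i,Z_i)$ is a random element, with law $F_i$, of a space $\mathcal P$ of labelled points. A *configuration* is a subset of $\mathcal P$ in which no label occurs twice. If all $n$ labels occur in $\omega$, let $S(\omega)$ be the corresponding value of (1.1). We write $\omega+u$ for $\omega\cup\{u\}$. We redefine $h$ to be zero when all its $k+1$ arguments have the same position, which changes $S_n$ only on a null set.

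A *stopping set of rank $r$* is a jointly measurable assignment of a set $R(\omega)\subset\mathcal P$ to each configuration, such that $|\omega\cap R(\omega)|\le r$ and

$$\omega'\cap R(\omega)=\omega\cap R(\omega)\quad\Longrightarrow\quad R(\omega')=R(\omega).\tag{3.1}$$

We need one particular stopping set. For $x\in\mathbb R^d$, order labelled points by their distance from $x$ and then by label. For $G\subset\mathcal P$, let $N(x,G,\omega)$ consist of the points of $G$ that come no later than the $k$th point of $\omega\cap G$. If $|\omega\cap G|<k$, it is the whole of $G$. This is a stopping set of rank $k$.

Let $C_1,\dots,C_\gamma$ be the cones of lemma 4.1 below, and let $G_a(x)$ be the set of labelled points with position in $x+C_a$. Put

$$R'_x(\omega)=\bigcup_{a=1}^\gamma N(x,G_a(x),\omega),\qquad A_x(\omega)=\omega\cap R'_x(\omega).\tag{3.2}$$

For a point $q$ at position $y$, let $B(q,\omega)=N(y,G,\omega)$, where $G$ consists of the points whose label differs from that of $q$. This is the $k$-nearest neighbour ball of $q$. Finally, put

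$$R_x(\omega)=R'_x(\omega)\cup\bigcup_{q\in A_x(\omega)}B(q,\omega).\tag{3.3}$$

Let $\omega_i$ be the labelled sample with its $i$th point removed. Let $u=(i,Z_i)$, let $u'$ be an independent copy of $u$, and let $x,x'$ be their positions. We define

$$g_i=S(\omega_i+u)-S(\omega_i+u'),\qquad R_i=R_x(\omega_i)\cup R_{x'}(\omega_i),\qquad T_i=\sum_{l\ne i}F_l(R_i).\tag{3.4}$$

The Efron–Stein inequality (Efron & Stein 1981; Steele 1986) states that $s_n^2\le\frac12\sum_i\mathbb Eg_i^2$. Bounds of this kind can have the wrong order when the statistic depends on unusually empty regions; see Bhattacharjee & O'Clarey (2026) for Poisson samples. On such events $T_i$ is large, and the remedy is to divide by it. Let

$$W=\frac12\sum_{i=1}^n\mathbb E\left(\frac{g_i^2}{K+T_i}\right).\tag{3.5}$$

**Theorem 3.1.** *For square integrable summands, $W/3\le s_n^2\le36KW$.*

The upper bound has the following consequence, which we use for truncation.

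**Corollary 3.2.** *For square integrable summands, $s_n^2\le144K^2\sum_i\mathbb Eh_{i,n}^2$.*

The quantity $W$ also controls the complex exponential moments.

**Lemma 3.3.** *Let $0<\|h\|_\infty<\infty$ and $\delta=1/(200K^2\|h\|_\infty)$. On the disc $|z|\le\delta$, the function $\mathbb Ee^{z(S_n-\mathbb ES_n)}$ has no zeros. Its analytic logarithm $\Lambda$, with $\Lambda(0)=0$, satisfies*

$$|\Lambda(z)|\le360KW|z|^2.\tag{3.6}$$

These three statements are proved in §4.

## 4. Proofs

### (a) Standard results

The next two lemmas are proved in appendix A.

**Lemma 4.1.** *The space $\mathbb R^d$ can be partitioned into Borel cones $C_1=\{0\},C_2,\dots,C_\gamma$, some possibly empty, such that $\|y-y'\|<\|y\|$ whenever $y,y'\in C_a$, $a\ge2$ and $\|y'\|\le\|y\|$.*

**Lemma 4.2.** *Let $\omega$ consist of independent points with distinct labels $l$ and arbitrary laws $\pi_l$. Let $R$ be a stopping set of rank $K$, and put $\alpha=\omega\cap R(\omega)$. Then the following hold.*

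*(i) We have $R(\omega)=R(\alpha)$. Given $\alpha$, the points whose labels do not occur in $\alpha$ are independent, with laws $\pi_l(\,\cdot\mid R(\alpha)^c)$.*

*(ii) We have $\mathbb E\exp\big(\frac1{2K}\sum_l\pi_l(R(\omega))\big)\le4$.*

The laws in lemma 4.2 may be point masses. The lemma therefore still applies after conditioning on some of the observations.

### (b) Replacing a sample point

**Lemma 4.3.** *Let $u,u'$ be any points with label $i$ and positions $x,x'$. Then $R=R_x\cup R_{x'}$ is a stopping set of rank $K$. If $\omega$ contains every label except $i$, then*

$$g(\omega)=S(\omega+u)-S(\omega+u')$$

*is a function of $\omega\cap R(\omega)$. Only the summand with label $i$ and those of the points of $A_x(\omega)\cup A_{x'}(\omega)$ can change. In particular, at most $K$ summands change, and $|g|\le2K\|h\|_\infty$.*

*Proof.* A configuration that agrees with $\omega$ on $R_x(\omega)$ has the same $R'_x$ and $A_x$, and then the same balls $B(q,\omega)$ for $q\in A_x$. Hence $R_x$ satisfies (3.1). Since $|A_x|\le\gamma k$, its rank is $\gamma k(k+1)$, and $R$ is a stopping set of rank $K$.

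Let $q\in\omega\setminus(A_x\cup A_{x'})$. If $q$ is at position $x$ or $x'$, then $k$ other points of $\omega$ share its position, and its summand is zero in both configurations. Otherwise, $k$ points of $\omega$ precede $q$ in its cone with apex $x$. By lemma 4.1 they are all strictly closer to $q$ than $x$ is, so $u$ is not a neighbour of $q$. The same holds for $u'$, and the summand of $q$ is unchanged. At most $1+2\gamma k\le K$ summands remain.

The neighbours of $u$ lie in $A_x$, and those of $u'$ lie in $A_{x'}$. For $q\in A_x\cup A_{x'}$, the neighbours of $q$ in either configuration lie in $\omega\cap B(q,\omega)$ or are $u$ or $u'$. All the remaining summands can therefore be computed from $\omega\cap R(\omega)$. ∎

### (c) A lower bound on $\operatorname{var}(S_n)$

*Proof of the lower bound in theorem 3.1.* Write the orthogonal (Hoeffding) decomposition of $S_n$ as $\sum_JS_J$, where $J$ ranges over sets of labels. With $u,u'$ held fixed, decompose $g_i=\sum_{J\not\ni i}g_{i,J}$ in the same way. Then $\mathbb Eg_{i,J}^2=2\mathbb ES_{J\cup\{i\}}^2$, so

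$$s_n^2=\frac12\sum_{i=1}^n\sum_{J\not\ni i}\frac{\mathbb Eg_{i,J}^2}{|J|+1}.\tag{4.1}$$

Fix $i$, and put $f=g_i/(K+T_i)$, with components $f_J$. For $l\ne i$, let $f^{(l)}$ be the value of $f$ when the point with label $l$ is resampled. By lemma 4.3 and (3.1), $f^{(l)}=f$ unless the old or the new point lies in $R_i$. Since $(f,f^{(l)})$ is an exchangeable pair,

$$\tfrac12\mathbb E(f-f^{(l)})^2\le2\,\mathbb E\big(f^21\{f\ne f^{(l)}\}\big)\le2\,\mathbb E\Big(f^2\big(1\{(l,Z_l)\in R_i\}+F_l(R_i)\big)\Big).\tag{4.2}$$

Summed over $l$, the left side equals $\sum_J|J|\,\mathbb Ef_J^2$, and the right side is at most $2\mathbb E(f^2(K+T_i))$. Hence

$$\sum_J(|J|+1)\mathbb Ef_J^2\le3\,\mathbb E\big(f^2(K+T_i)\big)=3\,\mathbb E(fg_i).\tag{4.3}$$

By the Cauchy–Schwarz inequality,

$$\big(\mathbb E(fg_i)\big)^2=\Big(\sum_J\mathbb E(f_Jg_{i,J})\Big)^2\le3\,\mathbb E(fg_i)\sum_J\frac{\mathbb Eg_{i,J}^2}{|J|+1}.\tag{4.4}$$

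Now $\mathbb E(fg_i)=\mathbb E(g_i^2/(K+T_i))$. Cancelling this factor, summing over $i$ and using (4.1) gives $W\le3s_n^2$. ∎

### (d) An upper bound on $\operatorname{var}(S_n)$

Give the labels independent uniform times in $[0,1]$, independent of all the observations, and order the labels by these times. Let $\mathcal G_i$ be generated by the times, by $u$ and $u'$, and by the observations whose labels are earlier than $i$. Put

$$\xi_i=\sum_{l\text{ later than }i}F_l(R_i),\qquad Q_i=\mathbb E\big(|g_i|e^{\xi_i/(8K)}\,\big|\,\mathcal G_i\big).\tag{4.5}$$

**Lemma 4.4.** *We have $\sum_i\mathbb EQ_i^2\le72KW$.*

*Proof.* Apply lemma 4.2(ii) with point masses at the earlier labels. This gives $\mathbb E(e^{\xi_i/(2K)}\mid\mathcal G_i)\le4$. By the conditional Cauchy–Schwarz inequality,

$$\mathbb EQ_i^2\le4\,\mathbb E\big(g_i^2e^{-\xi_i/(4K)}\big).\tag{4.6}$$

Now fix the observations and $u'$, and average over the times. If the time of $i$ is $1-\theta$, the other labels are later than $i$ independently, each with probability $\theta$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, the average of $e^{-\xi_i/(4K)}$ is

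$$\int_0^1\prod_{l\ne i}\Big(1-\theta\big(1-e^{-F_l(R_i)/(4K)}\big)\Big)d\theta\le\int_0^1e^{-\theta T_i/(8K)}d\theta\le\min\Big(1,\frac{8K}{T_i}\Big)\le\frac{9K}{K+T_i}.\tag{4.7}$$

Substitute this into (4.6) and sum over $i$. ∎

*Proof of the upper bound in theorem 3.1.* Reveal the observations in the random order. The martingale increments of $S_n$ are orthogonal, so

$$s_n^2=\frac12\sum_i\mathbb E\big(\mathbb E(g_i\mid\mathcal G_i)^2\big)\le\frac12\sum_i\mathbb EQ_i^2\le36KW.\qquad∎$$

*Proof of corollary 3.2.* Let $D_i$ be the set of labels whose summands change when $u$ is replaced by $u'$. By lemma 4.3, $|D_i|\le K$. Both $D_i$ and $T_i$ are symmetric in $u$ and $u'$, so

$$\mathbb E\frac{g_i^2}{K+T_i}\le4K\sum_j\mathbb E\left(h_{j,n}^2\frac{1\{j\in D_i\}}{K+T_i}\right).\tag{4.8}$$

Fix $j$ and the original sample. Let $B_j$ be the $k$-nearest neighbour ball of the $j$th point, and let $\tau_j=\sum_lF_l(B_j)$. We bound the sum over $i$ of the conditional expectations of $1\{j\in D_i\}/(K+T_i)$.

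The $k+1$ labels $i=j,\nu_j(1),\dots,\nu_j(k)$ contribute at most $(k+1)/K\le1$. For any other $i$, removing the $i$th point leaves $B_j$ unchanged. The event $j\in D_i$ then implies $u'\in B_j$. By lemma 4.3 and (3.3) it also implies $B_j\subset R_i$, and hence $K+T_i\ge\tau_j$. These labels therefore contribute at most $\sum_iF_i(B_j)/\tau_j=1$, or nothing if $\tau_j=0$.

Summing (4.8) over $i$ gives $W\le4K\sum_j\mathbb Eh_{j,n}^2$, and theorem 3.1 completes the proof. ∎

### (e) Complex exponential moments

Let $h$ and $\delta$ be as in lemma 3.3, fix $|z|\le\delta$, and put $\eta=1/(32K)$. For any product $\pi=\bigotimes_l\pi_l$ of laws on the points with labels $1,\dots,n$, define

$$\Psi(\pi)=\int e^{zS}\,d\pi.$$

Write $\pi^{i,u}$ for $\pi$ with its $i$th factor replaced by the point mass at $u$. Call a label $l$ *free* if $\pi_l$ is not a point mass.

**Lemma 4.5.** *For every $\pi$, every label $i$ and all points $u,u'$ with that label, $\Psi(\pi^{i,u'})\ne0$ and*

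$$\left|\frac{\Psi(\pi^{i,u})}{\Psi(\pi^{i,u'})}-1\right|\le2|z|\,\mathbb E\big(|g|e^{\xi/(8K)}\big)\le\eta.\tag{4.9}$$

*Here $g$ and $R$ are as in lemma 4.3, $\omega$ has law $\bigotimes_{l\ne i}\pi_l$, and $\xi$ is the sum of $\pi_l(R(\omega))$ over the free labels $l\ne i$.*

*Proof.* By lemma 4.3, $|zg|\le1/(100K)$. By lemma 4.2(ii) and Jensen's inequality, $\mathbb Ee^{\xi/(8K)}\le\sqrt2$. The second inequality in (4.9) follows, because $2\sqrt2/100<1/32$.

We prove the rest by induction on the size $m$ of the set $L$ of free labels other than $i$. If $m=0$, the ratio is $e^{zg}$ and the claim is immediate.

Let $m\ge1$. Consider any product law $\pi'$ whose free labels all lie in $L$, and any $l\in L$. The induction hypothesis applies to $\pi'$ and the label $l$. Thus $\varphi(w)=\Psi((\pi')^{l,w})$ never vanishes, and $|\varphi(w)-\varphi(w_0)|\le\eta|\varphi(w_0)|$ for all $w,w_0$. Integrating over $w$ gives

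$$|\Psi(\pi')|\ge(1-\eta)|\varphi(w_0)|>0.$$

In particular, $\Psi(\pi^{i,u'})\ne0$.

Suppose that $\pi''$ differs from $\pi'$ only in the $l$th factor, and let $t=\sup_G|\pi''_l(G)-\pi'_l(G)|$. Then

$$|\Psi(\pi'')-\Psi(\pi')|=\left|\int(\varphi-\varphi(w_0))\,d(\pi''_l-\pi'_l)\right|\le2\eta t|\varphi(w_0)|\le4\eta t|\Psi(\pi')|,$$

and consequently

$$|\Psi(\pi'')|\le e^{4\eta t}|\Psi(\pi')|.\tag{4.10}$$

Now let $\alpha=\omega\cap R(\omega)$, and let $\pi_\alpha$ be the conditional law of $\omega+u'$ given $\alpha$. By lemma 4.2(i), this is a product law that differs from $\pi^{i,u'}$ only at labels in $L$. At most $K$ of these labels occur in $\alpha$, and for them $t\le1$. For each of the others, $t=\pi_l(R(\omega))$. Changing the factors one at a time and applying (4.10), we obtain

$$|\Psi(\pi_\alpha)|\le e^{4\eta(K+\xi)}|\Psi(\pi^{i,u'})|=e^{1/8}e^{\xi/(8K)}|\Psi(\pi^{i,u'})|.\tag{4.11}$$

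Since $g$ is a function of $\alpha$,

$$\Psi(\pi^{i,u})-\Psi(\pi^{i,u'})=\mathbb E\big((e^{zg}-1)e^{zS(\omega+u')}\big)=\mathbb E\big((e^{zg}-1)\Psi(\pi_\alpha)\big).\tag{4.12}$$

Finally, $e^{1/8}|e^{zg}-1|\le2|zg|$, so (4.11) and (4.12) give (4.9). ∎

*Proof of lemma 3.3.* Fix the order of the labels. Let $\Psi_j(z)$ be the conditional expectation of $e^{zS_n}$ given the first $j$ observations in that order. It is an entire function of $z$, and has the form $\Psi(\pi)$. By (4.9), averaged over $u$, it has no zeros on $|z|\le\delta$. Let $L_j$ be its analytic logarithm with $L_j(0)=0$. Then $L_n=zS_n$ and $\Lambda=L_0-\mathbb EL_n$.

Let $i$ be the $j$th label, and hold the earlier observations fixed. Write $\Psi_j=\varphi(u)$, so that $\Psi_{j-1}=\int\varphi\,dF_i$, and put

$$w(u)=\frac{\varphi(u)}{\Psi_{j-1}}-1.$$

Then $\int w\,dF_i=0$, and (4.9) gives $|w|\le\eta/(1-\eta)\le1/16$. By continuity in $z$, the difference $L_j-L_{j-1}$ is the principal logarithm of $1+w$. This differs from $w$ by at most $|w|^2$, so

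$$|\mathbb EL_j-\mathbb EL_{j-1}|\le\mathbb E|w|^2.\tag{4.13}$$

The free labels other than $i$ are exactly the later ones. Thus (4.9) gives $|\varphi(u)-\varphi(u')|\le2|z|Q_i|\varphi(u')|$, with $Q_i$ as in (4.5). Since $|\varphi(u')/\Psi_{j-1}|\le17/16$,

$$|w(u)|\le\frac{17}{8}|z|\int Q_i\,dF_i(u').\tag{4.14}$$

Square this, apply Jensen's inequality, sum (4.13) over $j$, and average over the order. The result is $|\Lambda(z)|\le5|z|^2\sum_i\mathbb EQ_i^2$, and lemma 4.4 gives (3.6). ∎

### (f) Normal approximation

*Proof of theorem 1.1.* By lemma 3.3 and the lower bound in theorem 3.1,

$$|\Lambda(z)|\le1080Ks_n^2|z|^2\qquad(|z|\le\delta).$$

Cauchy's estimate gives

$$|\operatorname{cum}_m(S_n)|\le m!\,1080K\delta^{2-m}s_n^2,\tag{4.15}$$

which implies the stated bound on the cumulants. Put $\delta_1=\delta/(8640K)$. Summing the Taylor series of $\Lambda$ from $m=3$, we find that for $|z|\le\delta_1$,

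$$\big|\Lambda(z)-\tfrac12s_n^2z^2\big|\le\frac{s_n^2|z|^3}{4\delta_1}\le\frac{s_n^2|z|^2}4.\tag{4.16}$$

Let $\chi$ be the characteristic function of $(S_n-\mathbb ES_n)/s_n$. Since $|e^w-1|\le|w|e^{|w|}$, it follows that for real $|t|\le\delta_1s_n$,

$$|\chi(t)-e^{-t^2/2}|\le\frac{|t|^3}{4\delta_1s_n}e^{-t^2/4}.\tag{4.17}$$

Esseen's smoothing inequality (Feller 1971, §XVI.3) states that, for every $a>0$,

$$\rho_n\le\frac1\pi\int_{-a}^a\frac{|\chi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,a}.$$

Taking $a=\delta_1s_n$ bounds $\rho_n$ by an absolute constant times $1/(\delta_1s_n)$, which is (1.3). ∎

*Proof of theorem 1.2.* Fix $\epsilon>0$. Write $S_n=S_n'+S_n''$, where the two sums are formed from the functions $h1\{|h|\le\epsilon s_n\}$ and $h1\{|h|>\epsilon s_n\}$. By corollary 3.2 and (1.4), $\operatorname{var}(S_n'')=o(s_n^2)$. Hence $\operatorname{var}(S_n')/s_n^2\to1$, and $(S_n''-\mathbb ES_n'')/s_n\to0$ in probability. Theorem 1.1, applied to $S'_n$, now gives $\limsup\rho_n\le CK^3\epsilon$, and $\epsilon$ is arbitrary.

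For the last assertion, the left side of (1.4) is at most $\epsilon^{2-p}s_n^{-p}\sum_i\mathbb E|h_{i,n}|^p$. ∎

### (g) The examples

*Proof of theorem 1.3.* It suffices to work on a line and to use only the first two neighbours. Let each $X_i$ be distributed as $\sum_{j\ge1}3e_j4^{-j}$, where the digits $e_j\in\{0,1\}$ are independent and fair. Ties have probability zero, so the summands are exchangeable. Constants $c,C>0$ below do not depend on $n$, and $n$ is assumed to be large.

A *cylinder* of level $m$ is a set obtained by fixing the first $m$ digits. It has probability $2^{-m}$ and diameter $4^{-m}$, and its distance from the rest of the support is at least $2\cdot4^{-m}$. Consequently, a cylinder $D$ containing $X_i$ holds exactly two sample points if and only if $X_{\nu_i(1)}\in D$ and $X_{\nu_i(2)}\notin D$.

Let $I_D$ be the indicator that $D$ holds exactly two sample points. With $\lambda_m=n2^{-m}$, a cylinder of level $m\ge1$ satisfies

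$$\mathbb EI_D=\binom n24^{-m}(1-2^{-m})^{n-2}\le2\lambda_m^2e^{-\lambda_m}.\tag{4.18}$$

We first construct a function whose sum cancels exactly. Let $h^0(x,y,w)=\operatorname{sign}(x-y)$ if $x\ne y$ lie in the support and the smallest cylinder containing both does not contain $w$. Otherwise let $h^0=0$. A summand $h^0_{i,n}$ is non-zero precisely when some cylinder holds $X_i$ and exactly one other point $X_j$, and then $h^0_{j,n}=-h^0_{i,n}$. Therefore

$$\sum_{i=1}^nh^0_{i,n}=0\quad\text{a.s.}\tag{4.19}$$

Put $M=\lceil\log_2n\rceil$. The cylinder of level $M$ containing $X_i$ holds exactly one other point with probability at least $c$. Since $\mathbb Eh^0_{i,n}=0$, it follows that $c\le\operatorname{var}(h^0_{i,n})\le1$.

Next, let $\mathcal D$ be a family of disjoint cylinders with weights $a_D>0$. Let $h^1(x,y,w)=a_D/2$ if $x,y\in D$ and $w\notin D$ for some $D\in\mathcal D$, and let $h^1=0$ otherwise. For $h=h^0+h^1$ we have

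$$S_n=\sum_{D\in\mathcal D}a_DI_D,\qquad\mathbb E|h^1_{1,n}|^r\le\frac1n\sum_{D\in\mathcal D}a_D^r\,\mathbb EI_D\quad(1\le r<\infty).\tag{4.20}$$

To prove (i), take $\mathcal D=\{D_1,D_2,\dots\}$, where $D_m$ has digits $0\cdots01$ with $m-1$ zeros, and give $D_m$ the weight $2^{m/p}$. If $p=\infty$, then $h$ is bounded. If $p<\infty$, then (4.18) and (4.20) give

$$\mathbb E|h^1_{1,n}|^p\le2\sum_m\lambda_me^{-\lambda_m}\le C.$$

In both cases they give $\mathbb E(h^1_{1,n})^2\le Cn^{2/p-1}\to0$, so $\sigma_n\asymp1$. By Minkowski's inequality,

$$s_n\le\sum_m2^{m/p}(\mathbb EI_{D_m})^{1/2}\le\sqrt2\,n^{1/p}\sum_m\lambda_m^{1-1/p}e^{-\lambda_m/2}\le Cn^{1/p}.\tag{4.21}$$

Choose $m_0$ with $32\le\lambda_{m_0}<64$. The set $\bigcup_{m>m_0}D_m$ has probability $2^{-m_0}$, so it contains no sample point with probability at least $e^{-128}$. Given this event, the number of points in $D_m$, for $m\le m_0$, is binomial with mean at least $\lambda_m$. By Chebyshev's inequality, this number equals two with probability at most $2/\lambda_m$. These bounds sum to at most $1/8$, and hence $P(S_n=0)\ge c$. It follows that $\rho_n\ge c/2$.

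On the other hand, $P(I_{D_{m_0}}=1)\ge c$, and on this event $S_n\ge(n/64)^{1/p}$. Together with $P(S_n=0)\ge c$, this gives $s_n^2\ge cn^{2/p}$ and proves (i).

To prove (ii), choose $m_1$ such that $\sum_{m\ge m_1}v_m2^{-m}\le1$. Selecting cylinders in order of increasing level, we obtain a disjoint family $\mathcal D$ with $v_m$ members at each level $m\ge m_1$. Give them all weight $1$. The hypotheses imply $v_m\le v_M\max(1,1/\lambda_m)$ for every $m$, so (4.18) gives $\mathbb ES_n\le Cv_M$. By (4.20), $\mathbb E(h^1_{1,n})^2\le Cv_M/n\to0$, and again $\sigma_n\asymp1$. Corollary 3.2, applied to $h^1$, gives $s_n^2\le Cv_M$.

For the reverse inequality, arrange the members of level $M$ into $\lfloor v_M/2\rfloor$ pairs. Condition on which observations fall in each pair, and on the positions of all the other observations. The pairs then contribute independently to $S_n$. A pair holding exactly two points contributes $0$ or $1$ with equal probability, and each pair holds exactly two points with probability at least $c$. Hence $s_n^2\ge cv_M$.

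Finally, $S_n$ is integer valued and $s_n\ge c$. The argument for (2.1) therefore gives $\rho_n\asymp1/s_n$. ∎

## 5. Conclusion

For independent points with continuous distributions and fixed $k$ and $d$, a bounded nearest neighbour statistic is asymptotically normal as soon as its variance diverges, and the error is of the same order as for independent summands. With $p$ bounded moments, a variance of larger order than $n^{2/p}$ suffices. For $k\ge2$, theorem 1.3 shows that these thresholds are exact.

The geometry enters the proofs of theorems 1.1 and 3.1 only through lemma 4.3. The same argument therefore applies to any bounded function of independent variables whose replacement differences are uniformly bounded and are determined by stopping sets of bounded rank.

Our constants grow exponentially with $d$, and we have not tried to optimize them. The cancellation (4.19) uses the second nearest neighbour, and we have not decided whether examples with $\sigma_n\asymp1$ attain the thresholds when $k=1$.

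## Appendix A. Standard results

*Proof of lemma 4.1.* Take a maximal set of unit vectors at mutual distances at least $1/2$. Comparison of volumes shows that it has at most $5^d$ elements, and every unit vector is at distance less than $1/2$ from one of them. Assign each non-zero vector to the first element that is this close to its direction. If $y,y'$ are assigned to the same element and $\|y'\|\le\|y\|$, then

$$\|y-y'\|\le\|y\|-\|y'\|+\|y'\|\left\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\right\|<\|y\|.\qquad∎$$

*Proof of lemma 4.2.* Taking $\omega'=\alpha$ in (3.1) gives $R(\alpha)=R(\omega)$. Conversely, suppose that $\alpha\subset R(\alpha)$ and $\omega\cap R(\alpha)=\alpha$. Then (3.1) gives $R(\omega)=R(\alpha)$. Thus $\omega\cap R(\omega)=\alpha$ if and only if $\alpha\subset R(\alpha)$, $\alpha\subset\omega$, and all other points of $\omega$ avoid $R(\alpha)$. This proves (i).

It also shows that, on the configurations with label set $I$, the law of $\alpha$ is

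$$1\{\alpha\subset R(\alpha)\}\prod_{l\notin I}(1-t_l)\prod_{l\in I}\pi_l(d\alpha_l),\qquad t_l=\pi_l(R(\alpha)).\tag{A1}$$

Now delete each point of $\omega$ independently with probability $1/2$. For the thinned configuration, (A1) holds with $\prod_{l\notin I}(1-t_l)$ replaced by $2^{-|I|}\prod_{l\notin I}(1-t_l/2)$, and the total mass is still $1$. We have $|I|\le K$, and $1-t/2\ge(1-t)e^{t/2}$ on $[0,1]$. Comparing the two laws gives

$$\mathbb E\exp\Big(\frac12\sum_{l\notin I}t_l\Big)\le2^K.\tag{A2}$$

Since $\sum_{l\in I}t_l\le K$, it follows that $\mathbb E\exp(\frac12\sum_lt_l)\le(2\sqrt e)^K$. Jensen's inequality now gives (ii), because $2\sqrt e<4$. ∎
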